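# Step-Size Limits of Zero-Attracting LMS and of Its Gaussian Transient Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transient model of zero-attracting LMS (ZA-LMS) due to Chen, Richard, Song and Brie treats the weights as pairwise Gaussian. We show that it can predict successful learning for a filter that diverges. We consider i.i.d. white Gaussian regressors, Gaussian noise and zero initialization, so the independence assumption holds exactly. For $L$ taps, the model overestimates the mean-square step-size limit by a worst-case factor of order $\sqrt L$. We then consider long filters with $k$ nonzero taps and $\max(1,k)\ll T\ll L$, where $T$ is the output power divided by the squared regularization parameter. At step size $\mu\sim\sqrt{\gamma/(LT)}$, typical runs diverge rapidly if $\gamma>1/2$ and survive for $e^{\Theta(T)}$ iterations if $\gamma<1/2$. The model places this threshold at $2/\pi$. We find both limiting learning curves in closed form. For $\gamma<1/2$, one curve can describe both the mean-square error and typical runs during $o(T^2)$ iterations, and no curve can do so beyond order $T^2$.

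## I. Introduction

ZA-LMS [1] identifies a sparse system by adding a sign term to the LMS update. Its parameters are usually chosen from a moment model. For white Gaussian input of unit power, such analyses give the convergence condition $\mu<2/(L+2)$, the same as for LMS [2], [3]. The transient model in [4] assumes Gaussian marginals and factorizes some cross terms. Chen, Richard, Song and Brie [5] removed the factorization and evaluated every term exactly for pairwise Gaussian weights. Their model agrees closely with their simulations, which use a small step size.

Two other works are close to ours. Wang, Mattingly and Lu [6] avoid the Gaussian assumption through a Fokker–Planck limit whose diffusion coefficient depends on the current error. Their theorem concerns step sizes of order $1/L$, horizons of order $L$ and Lipschitz attractors. Nascimento and Sayed [7] showed that typical runs of ordinary LMS can differ greatly from its mean-square behavior. We are not aware of an earlier sharp threshold for ZA-LMS at step sizes far above $1/L$. This range matters because the time constant $1/\mu$ is then shorter than the filter length.

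This paper determines what the model of [5] gets wrong in that range, and how much of the error can be repaired. For i.i.d. white Gaussian data, we first compare the mean-square stability limits of the model and the algorithm. For long sparse filters with weak attraction, we then find the exact divergence threshold and learning curve of each. They differ through a single factor $\pi/4$. Finally, we prove a limit on the horizon of validity of every deterministic model in this regime.

**Notation.** Bold letters denote vectors and matrices, and $\|\cdot\|$ is the Euclidean norm. The operators $\operatorname{sgn}$ and $|\cdot|$ act entrywise, with $\operatorname{sgn}0=0$. We write $a_+=\max(a,0)$ and $\Delta a_n=a_{n+1}-a_n$. The symbols $\mathbb E_n$ and $\operatorname{Var}_n$ refer to conditioning on the data before time $n$. Unless stated otherwise, positive constants $c,C$ do not depend on $L$ or $n$, and $o(1)$ terms vanish as $L\to\infty$, uniformly in $n$.

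## II. Problem formulation and the Gaussian model

The data and the algorithm are

$$y_n=\mathbf x_n^\top\mathbf w^\star+z_n,\tag{1}$$

$$\mathbf w_{n+1}=\mathbf w_n+\mu e_n\mathbf x_n-\rho\operatorname{sgn}\mathbf w_n,\qquad \mathbf w_0=\mathbf 0,\tag{2}$$

with $e_n=y_n-\mathbf x_n^\top\mathbf w_n$, $\rho=\mu\lambda$ and $\mu,\lambda>0$. Let $\tilde{\mathbf w}_n=\mathbf w_n-\mathbf w^\star$. The support of $\mathbf w^\star\in\mathbb R^L$ is $S$, its size is $k$, and its complement is $Z$.

The model of [5] propagates a mean $\mathbf m_n$ and a second-moment matrix $\mathbf K_n$ for $\tilde{\mathbf w}_n$. Each of its terms involves at most two weights, so it has the following equivalent description. Draw $\tilde{\mathbf w}_n$ from the Gaussian law with moments $(\mathbf m_n,\mathbf K_n)$, apply one exact step of (2), and record the new moments. At $n=0$ this law is the point mass at $-\mathbf w^\star$. We call this recursion *the Gaussian model*.

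## III. Transient behavior beyond the LMS limit

### A. Statistical assumptions

**H1:** The $\mathbf x_n$ are i.i.d. $\mathcal N(\mathbf 0,\mathbf I_L)$. The $z_n$ are i.i.d. $\mathcal N(0,\sigma_z^2)$ with $\sigma_z>0$, independent of the regressors.

Under H1, Gaussianity of the weights is the model's only approximation. Define

$$P_n=\sigma_z^2+\|\tilde{\mathbf w}_n\|^2,\qquad \hat P_n=\sigma_z^2+\operatorname{tr}\mathbf K_n .\tag{3}$$

Thus $P_n=\mathbb E_n e_n^2$ is the error power of one run, $\mathbb EP_n$ is the mean-square error (MSE), and $\hat P_n$ is the model's prediction. Isserlis' theorem gives

$$\mathbb E_n\tilde w_{n+1,i}=(1-\mu)\tilde w_{n,i}-\rho\operatorname{sgn}w_{n,i},\qquad \operatorname{Var}_n\tilde w_{n+1,i}=\mu^2(P_n+\tilde w_{n,i}^2),\tag{4}$$

and therefore

$$\mathbb E_n\Delta P_n=\mu^2LP_n-2\mu(1-\mu)\|\tilde{\mathbf w}_n\|^2-2\rho(1-\mu)\tilde{\mathbf w}_n^\top\operatorname{sgn}\mathbf w_n+\rho^2\|\operatorname{sgn}\mathbf w_n\|^2.\tag{5}$$

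The model satisfies the Gaussian averages of (4) and (5).

The results on long filters also use the following scaling.

**H2:** The powers $\sigma_z^2$ and $\|\mathbf w^\star\|^2$ are fixed, and their sum is $\sigma_y^2$. With $T=\sigma_y^2/\lambda^2$, as $L\to\infty$,

$$T\to\infty,\qquad k/T\to0,\qquad T/L\to0,\qquad \Gamma:=\mu^2LT\to\gamma\in(0,\infty).$$

Under H2 we rescale the output, the weights and $\lambda$ so that $\sigma_y=1$. With $h=1/T=\lambda^2$, we then have

$$\mu^2L=\Gamma h,\qquad \rho\sqrt L=\sqrt\Gamma\,h,\qquad \mu=o(h),\qquad \lambda\sqrt k\to0,\qquad k\mu\to0.\tag{6}$$

In particular, $\mu L\to\infty$. Throughout, $n_L$ denotes any sequence of integers with $n_L/T\to\infty$.

### B. Mean-square stability

**Theorem 1.** *Assume H1, and fix $L$ and $\lambda$.*

*(a) For every $\mathbf w^\star$, the MSE is bounded if $\mu<2/(L+2)$ and grows exponentially if $\mu>2/(L+2)$.*

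*(b) For $\mathbf w^\star=\mathbf 0$ and $\mu<1$, the sequence $\hat P_n$ is bounded if and only if*

$$\big[(L+2)\mu^2-2\mu\big]\Big(1+\frac{\sigma_z^2}{\lambda^2}\Big)\le\frac2\pi(1-\mu)^2.\tag{7}$$

*(c) For every $\mathbf w^\star$, $\hat P_n\to\infty$ if $\mu^2(L+1)\ge1$.*

The proof is in Appendix A. The first half of (a) is the known condition.

For large $L$, (7) admits step sizes up to about $\sqrt{2/[\pi L(1+\sigma_z^2/\lambda^2)]}$. This exceeds the true limit by a factor of order $\sqrt L$. By (c), no larger order is possible.

Divergence of the MSE can be caused by rare runs, so the model might still describe what is usually observed. The next two subsections examine this possibility.

### C. Learning curve of the model

Define

$$N(t)=\sigma_z^2+\|\mathbf w^\star\|^2e^{-2t},\qquad q_t(P)=N(t)-P+\frac\gamma2P^2.$$

Note that $N(t)\le N(0)=1$. For $\gamma<1/2$, the smaller root of $q_t$ is

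$$F_\gamma(t)=\frac{2N(t)}{1+\sqrt{1-2\gamma N(t)}}\le 2.\tag{8}$$

**Theorem 2.** *Assume H1 and H2.*

*(a) If $\gamma<2/\pi$, then $\sup_n\hat P_n\le3$ for large $L$, and*

$$\sup_{n\ge n_L}\big|\hat P_n-F_{\pi\gamma/4}(\mu n)\big|\to0.$$

*(b) If $\gamma>2/\pi$, then $\hat P_n\to\infty$ as $n\to\infty$, for every large $L$.*

The proof is in Appendix B.

### D. Learning curve of the algorithm

The factor $\pi/4$ has an informal explanation. At error power $P$, a zero tap resembles a Brownian motion with variance $\mu^2P$ per step and drift $\rho$ toward the origin. Its equilibrium is a Laplace law with mean absolute value $a=\mu P/(2\lambda)$. The model finds the same $a$, but assigns the second moment $\pi a^2/2$ instead of $2a^2$. These second moments feed back into $P$, so the discrepancy moves the stability boundary.

For the proofs we work directly with (2). Define $A_n\ge0$ by

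$$A_n^2=\frac{\sigma_z^2+\|\tilde{\mathbf w}_n+\mu e_n\mathbf x_n\|^2}{P_n}=1+X_n,\qquad X_n=\frac{2\mu e_n\mathbf x_n^\top\tilde{\mathbf w}_n+\mu^2e_n^2\|\mathbf x_n\|^2}{P_n}.$$

Gaussian moment bounds and (6) give

$$\mathbb E_nX_n\ge\Gamma h-2\mu,\qquad (\mathbb E_nX_n^4)^{1/4}\le C(\mu+\mu^2L)\le Ch.\tag{9}$$

The triangle inequality in $\mathbb R^{L+1}$ gives

$$\big|\sqrt{P_{n+1}}-A_n\sqrt{P_n}\big|\le\rho\sqrt L=\sqrt\Gamma\,h.\tag{10}$$

Since $P_n\ge\sigma_z^2$, it follows that

$$\mathbb E_n(\Delta P_n)^2\le Ch^2P_n^2.\tag{11}$$

Let $\tau_M=\min\{n:P_n>M\}$. We need three lemmas, each under H1 and H2. The first bounds the error from above.

**Lemma 1.** *Let $\gamma<1/2$ and $\varepsilon>0$. There is $c>0$ such that, for large $L$,*

$$\Pr\{P_n\le F_\gamma(\mu n)+\varepsilon\ \text{ for all } n\le e^{cT}\}\ge1-e^{-cT}.$$

The second shows that the error cannot remain in a bounded region where $q$ is bounded below by a positive constant.

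**Lemma 2.** *Fix $M\ge1$. For any stopping times $\nu\le\min(n_L,\tau_M)$,*

$$\limsup_{L\to\infty}\ \frac1{n_L}\,\mathbb E\sum_{n<\nu}q_{\mu n}(P_n)\le0.$$

The third shows that a large error is unlikely to recover.

**Lemma 3.** *There is $C_0$ such that, for large $L$, a run started from any weight vector with error power $P$ satisfies*

$$\Pr\{P_j\ge e^{2\gamma j/(3T)}\ \text{ for all } j\ge0\}\ge1-C_0/\sqrt P .$$

These lemmas are proved in Appendices C, D and E. Together they give the main result.

**Theorem 3.** *Assume H1 and H2.*

*(a) If $\gamma>1/2$, then*

$$\Pr\{P_n\ge e^{\gamma n/(2T)}\ \text{ for all } n\ge n_L\}\to1.$$

*(b) If $\gamma<1/2$ and $\log n_L=o(T)$, then*

$$\frac1{n_L}\sum_{n<n_L}|P_n-F_\gamma(\mu n)|\to0\quad\text{in probability.}$$

*Proof.* (a) Decreasing $n_L$ strengthens the claim, and $\mu T\to0$. We may therefore assume $\mu n_L\to0$. For $n\le n_L$ and all $P$,

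$$q_{\mu n}(P)\ge1-\frac1{2\gamma}-o(1),$$

which is bounded away from zero. Apply Lemma 2 with horizon $n'=\lfloor n_L/4\rfloor$ and $\nu=\min(n',\tau_M)$. It gives $\mathbb E\nu/n'\to0$, so $\Pr\{\tau_M\le n_L/4\}\to1$.

On this event, $n-\tau_M\ge3n/4$ for $n\ge n_L$. By Lemma 3 and the strong Markov property, the probability in (a) has lower limit at least $1-C_0/\sqrt M$. Let $M\to\infty$.

(b) Fix $\varepsilon\in(0,1)$. Let $\nu$ be the minimum of $n_L$ and the first time at which $P_n>F_\gamma(\mu n)+\varepsilon$. Then $\nu\le\tau_3$, and $\Pr\{\nu=n_L\}\to1$ by Lemma 1.

The convex function $q_t$ has slope $-\sqrt{1-2\gamma N(t)}$ at $F_\gamma(t)$. Hence, for $n<\nu$,

$$q_{\mu n}(P_n)\ge\sqrt{1-2\gamma}\,\big(F_\gamma(\mu n)-P_n\big)_+-\varepsilon .$$

Lemma 2 now gives

$$\limsup_L\frac1{n_L}\mathbb E\sum_{n<\nu}|P_n-F_\gamma(\mu n)|\le\varepsilon+\frac{\varepsilon}{\sqrt{1-2\gamma}}.$$

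Since $\varepsilon$ is arbitrary, Markov's inequality completes the proof. ∎

**For $1/2<\gamma<2/\pi$, the model predicts that the filter learns, while the filter diverges with probability tending to one.** The divergence sets in within $o(1/\mu)$ iterations, before one predicted time constant has elapsed.

### E. A limit for every model

Below the threshold, the filter is only metastable. Its MSE leaves the learning curve much earlier than its typical runs do.

**Theorem 4.** *Assume H1 and H2 with $\gamma<1/2$, and fix $\varepsilon>0$ and $M\ge3$. There are $c,C>0$ such that the following hold for large $L$.*

*(a) $P_n\to\infty$ almost surely, $\mathbb E\tau_M\le e^{CT}$, and $\Pr\{\tau_M>e^{cT}\}\ge1-e^{-cT}$.*

*(b) $\mathbb EP_n\le F_\gamma(\mu n)+\varepsilon$ for $n\le cT^2$. Moreover, if $n_L=o(T^2)$, then*

$$\frac1{n_L}\sum_{n<n_L}|\mathbb EP_n-F_\gamma(\mu n)|\to0.$$

*(c) $\mathbb EP_n\ge\exp\{\gamma n/(2T)-CT\}$ for all $n$.*

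The proof is in Appendix F.

Thus $F_\gamma$ describes both the MSE and typical runs, in time average, over $o(T^2)$ iterations. For a suitable $C'$ and $C'T^2\le n\le e^{cT}$, the MSE is at least $e^T$, whereas $P_n\le3$ with probability at least $1-e^{-cT}$. Any deterministic prediction for such an $n$ misses one of the two by a factor of at least $e^{T/2}/\sqrt3$. This holds however many moments the model uses.

## IV. An example

Take ten nonzero taps with $\|\mathbf w^\star\|^2=0.99$, and let

$$\sigma_z^2=0.01,\qquad \lambda=L^{-1/4},\qquad \mu=\sqrt\gamma\,L^{-3/4}.$$

Then $T=\sqrt L$ and H2 holds. Theorem 3(b) covers any fixed number of time constants, each of order $L^{3/4}$.

The table gives the values of the limiting curves at $t=0$ and $t=\infty$. They are computed from (8), not simulated.

| $\gamma$ | Gaussian model | Typical run |
|---|---|---|
| 0.4 | falls from 1.24 to 0.010016 | falls from 1.38 to 0.010020 |
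| 0.6 | falls from 1.61 to 0.010024 | diverges |
| 0.7 | diverges | diverges |

At $\gamma=0.4$, the filter learns from $o(L)$ samples. At $\gamma=0.6$, with probability tending to one, $P_n\ge\exp(0.3\,n/\sqrt L)$ for all $n\ge\sqrt L\log L$.

## V. Conclusion

For i.i.d. white Gaussian data, the Gaussian model overestimates the mean-square step-size limit of ZA-LMS by a worst-case factor of order $\sqrt L$. Under H2, typical runs have the sharp limit $\lambda/(\sigma_y\sqrt{2L})$, which the model overestimates by the factor $2/\sqrt\pi$. Replacing the Gaussian second moment of the zero taps by the Laplace value corrects both the threshold and the limiting curve. No correction can describe both the MSE and typical runs beyond order $T^2$ iterations.

These results do not conflict with the small-step simulations in [5]. The critical values of $\gamma$, correlated inputs and tapped delay lines are not treated here.

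## Appendix A: proof of Theorem 1

Put $\alpha=(L+2)\mu^2-2\mu>-1$.

(a) Let $J_n=\mathbb E\|\tilde{\mathbf w}_n\|^2$. By (5) and the Cauchy–Schwarz inequality,

$$|J_{n+1}-(1+\alpha)J_n|\le C(1+\sqrt{J_n}),$$

where $C$ may depend on all the fixed parameters. If $\alpha<0$, this implies boundedness.

If $\alpha>0$, there is $J^*$ such that $J_n\ge J^*$ implies $J_{n+1}\ge(1+\alpha/2)J_n$. For $n\ge1$, the same inequalities hold after conditioning on $\{\|\tilde{\mathbf w}_1\|^2\ge J^*\}$. This event has positive probability, so $J_n$ grows exponentially.

(b) All model means vanish, and all variances have a common value $s_n^2$. We have $s_1^2=\mu^2\sigma_z^2$ and $s_{n+1}^2=\varphi(s_n)$ for $n\ge1$, where

$$\varphi(s)=(1+\alpha)s^2-2\beta s+\kappa,\qquad \beta=\sqrt{2/\pi}\,\rho(1-\mu),\qquad \kappa=\mu^2\sigma_z^2+\rho^2.$$

Condition (7) reads $\alpha\kappa\le\beta^2$. If it fails, then $\varphi(s)-s^2\ge\kappa-\beta^2/\alpha>0$, and $s_n\to\infty$.

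If it holds, put $\bar s=\kappa/\beta$. Then $\varphi(\bar s)\le\bar s^2$. Since $\kappa\ge\beta^2$, we also have $s_1^2\le\varphi(0)=\kappa\le\bar s^2$. Convexity of $\varphi$ gives $s_n\le\bar s$ for all $n$.

(c) Keeping only the variance in (4) gives $\operatorname{tr}\mathbf K_{n+1}\ge\mu^2(L+1)\operatorname{tr}\mathbf K_n+\mu^2L\sigma_z^2$. ∎

## Appendix B: proof of Theorem 2

Fix $M$, and suppose that $\hat P_j\le M$ for all $j<n$.

On $S$, the mean recursion gives

$$\|\mathbf m_{n,S}+(1-\mu)^n\mathbf w_S^\star\|\le\lambda\sqrt k.$$

A random variable has nonnegative covariance with its sign. By (4), each model variance therefore obeys

$$s_{j+1}^2\le(1-\mu)^2s_j^2+\rho^2+2\mu^2M.$$

At time $n$, the variances on $S$ sum to at most $k\mu(\lambda^2+2M)=o(1)$.

On $Z$, the means vanish and the variances have a common value, which we write as $(\mu/\lambda)^2U_n$. Consequently,

$$\hat P_n=N(\mu n)+(\gamma+o(1))U_n+o(1).\tag{12}$$

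If also $\hat P_n\le M$, then (4) and (6) give, with $b=\sqrt{2/\pi}$,

$$\Delta U_n=h\big[G_{\mu n}(U_n)+o(1)\big],\qquad G_t(U)=N(t)+\gamma U-2b\sqrt U.\tag{13}$$

(a) The smaller root of $G_t$ is $U_-(t)=\frac\pi8F_{\pi\gamma/4}(t)^2$, and

$$N(t)+\gamma U_-(t)=F_{\pi\gamma/4}(t).$$

This root is Lipschitz in $t$ and uniformly separated from the larger root. For each small $\varepsilon$, there is therefore $\eta>0$ such that, for all $t$,

$$G_t(U)\ge\eta\ \text{ if } 0\le U\le U_-(t)-\varepsilon,\qquad G_t(U)\le-\eta\ \text{ if } \varepsilon\le U-U_-(t)\le2\varepsilon .$$

Take $M=3$. Since $\mu=o(h)$, the difference $U_n-U_-(\mu n)$ also has increments of the form (13), and these are $O(h)$. It starts below zero. By induction it never exceeds $2\varepsilon$, and (12) keeps $\hat P_n\le3$.

The difference reaches $[-\varepsilon,2\varepsilon]$ within $O(T)$ steps. Afterwards it stays above $-2\varepsilon$. Now use (12) and let $\varepsilon\to0$.

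(b) Take $M=1+20/\gamma$. For $n=O(T)$ and every $U\ge0$, we have $G_{\mu n}(U)\ge1-b^2/\gamma-o(1)$, which is bounded away from zero. By (12) and (13), $\hat P_n$ exceeds $M$ within $O(T)$ steps. From then on, (5) gives

$$\Delta\hat P_n\ge h\Big[(\Gamma-o(1))\hat P_n-2\sqrt{\Gamma\hat P_n}\Big]\ge\gamma h\hat P_n/2.\qquad∎$$

## Appendix C: proof of Lemma 1

We compare the filter with a process whose coordinates are conditionally independent. The comparison uses convex test functions, in the spirit of [8].

We may assume $\varepsilon<\sqrt{1-2\gamma}$. Put $p_n=F_\gamma(\mu n)+\varepsilon\le3$ and $\eta=\varepsilon\sqrt{1-2\gamma}/2$. Expanding $q$ at its root gives

$$N(\mu n)+\gamma p_n^2/2\le p_n-\eta.\tag{14}$$

**Step 1: conditioning on the normalized errors.** Given the past, $e_n$ and $\mathbf x_n$ are jointly Gaussian with cross-covariance $-\tilde{\mathbf w}_n$. The filter can thus be realized as

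$$\tilde{\mathbf w}_{n+1}=(1-a_n)\tilde{\mathbf w}_n-\rho\operatorname{sgn}\mathbf w_n+\mu g_n\sqrt{P_n}\,\boldsymbol\Sigma_n^{1/2}\boldsymbol\xi_n,\tag{15}$$

where

$$a_n=\mu g_n^2,\qquad \boldsymbol\Sigma_n=\mathbf I-\tilde{\mathbf w}_n\tilde{\mathbf w}_n^\top/P_n.$$

The variables $g_n\sim\mathcal N(0,1)$ and $\boldsymbol\xi_n\sim\mathcal N(\mathbf 0,\mathbf I)$ are all independent.

Replace the factor $\sqrt{P_n}$ in (15) by $\sqrt{\min(P_n,p_n)}$. This changes nothing up to and including the first time at which $P_n>p_n$, so it suffices to treat the modified process. Given the sequence $g$ and the past, its noise is centered Gaussian with covariance at most $v_n\mathbf I$, where

$$v_n=\mu^2g_n^2p_n\le3\mu a_n.$$

Fix $\delta\in(0,1/2)$, to be chosen below, and put $c=\delta^2/16$. Call $g$ *regular* if every block $I$ of $\ell$ consecutive indices in $[0,\lfloor e^{cT}\rfloor)$ satisfies

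$$\Big|\sum_{j\in I}g_j^2-\ell\Big|\le\delta(\ell+T).\tag{16}$$

We have $\mathbb Ee^{\theta(g_j^2-1)}\le e^{2\theta^2}$ for $|\theta|\le1/4$. Taking $\theta=\pm\delta/4$ shows that one block fails with probability at most $2e^{-\delta^2T/4}$. Hence $g$ is regular except with probability $2e^{-2cT}$.

From now on, condition on a regular $g$ and let $1\le n\le e^{cT}$. For large $L$ and $j<n$, we have $a_j\le\mu(2+T)\le1$.

**Step 2: comparison.** Define $\mathbf Y_0=|\mathbf w^\star|$ and

$$\mathbf Y_{j+1}=\psi_j(|\mathbf Y_j|)+\sqrt{v_j}\,\boldsymbol\xi_j,$$

where $\psi_j$ acts on coordinate $i$ by

$$r\mapsto\max\{(1-a_j)r-\rho,\ \rho\}\quad(i\in Z),\qquad r\mapsto(1-a_j)r+\rho\quad(i\in S).$$

These maps are nonnegative, nondecreasing, convex and $(1-a_j)$-Lipschitz. Entrywise,

$$|(1-a_j)\tilde{\mathbf w}_j-\rho\operatorname{sgn}\mathbf w_j|\le\psi_j(|\tilde{\mathbf w}_j|).\tag{17}$$

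For $\theta>0$, set $H_n(\mathbf y)=e^{\theta\|\mathbf y\|}$ and, going backward,

$$H_j(\mathbf y)=\mathbb E\,H_{j+1}\big(\psi_j(|\mathbf y|)+\sqrt{v_j}\,\boldsymbol\xi_j\big).$$

A convex function that is invariant under coordinate sign changes is nondecreasing in each $|y_i|$. Isotropic Gaussian smoothing preserves this class of functions, and so does composition with $\psi_j(|\cdot|)$. Every $H_j$ therefore belongs to the class.

By Jensen's inequality, enlarging the noise covariance to $v_j\mathbf I$ can only increase the expectation of $H_{j+1}$. Together with (17), this gives $\mathbb E_jH_{j+1}(\tilde{\mathbf w}_{j+1})\le H_j(\tilde{\mathbf w}_j)$. Hence

$$\mathbb Ee^{\theta\|\tilde{\mathbf w}_n\|}\le\mathbb Ee^{\theta\|\mathbf Y_n\|}.$$

As a function of $(\boldsymbol\xi_0,\dots,\boldsymbol\xi_{n-1})$, the norm $\|\mathbf Y_n\|$ has squared Lipschitz constant at most

$$\sum_{j<n}v_j\prod_{j<l<n}(1-a_l)^2\le3\mu\sum_{j<n}a_j\prod_{j<l<n}(1-a_l)\le3\mu.\tag{18}$$

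A $\Lambda$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{\theta(f-\mathbb Ef)}\le e^{\theta^2\Lambda^2/2}$ [9, Thm. 5.5]. Chernoff's bound therefore yields, for $r>0$,

$$\Pr\{\|\tilde{\mathbf w}_n\|\ge\mathbb E\|\mathbf Y_n\|+r\}\le e^{-r^2/(6\mu)}.\tag{19}$$

**Step 3: the nonzero taps.** The numbers $r_j=(\mathbb E\|\mathbf Y_{j,S}\|^2)^{1/2}$ satisfy

$$r_{j+1}^2\le\big((1-a_j)r_j+\rho\sqrt k\big)^2+kv_j.$$

By induction, $r_j\le\alpha_j+\beta_j$, where $\alpha_0=\|\mathbf w^\star\|$, $\beta_0=0$ and

$$\alpha_{j+1}=(1-a_j)\alpha_j+\rho\sqrt k,\qquad \beta_{j+1}=\sqrt{(1-a_j)^2\beta_j^2+kv_j}.$$

By (18), $\beta_n^2\le3k\mu=o(1)$. By (16), a product of $\ell$ consecutive factors $1-a_j$ is at most $e^{-(1-\delta)\mu\ell+\delta\mu T}$. Hence

$$\alpha_n\le(1+o(1))\|\mathbf w^\star\|e^{-(1-\delta)\mu n}+C\lambda\sqrt k.$$

Since $e^{-(1-\delta)t}\le e^{-t}+\delta$ for $t\ge0$, we obtain

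$$\sigma_z^2+\mathbb E\|\mathbf Y_{n,S}\|^2\le N(\mu n)+O(\delta)+o(1).\tag{20}$$

**Step 4: the zero taps.** We use two classical facts about a standard Brownian motion $B$ [10, Secs. 3.5–3.6]:

- For $r\ge0$, the variable $|r+B(v)|$ has the law of $\max\{r+B(v),\ \sup_{s\le v}(B(v)-B(s))\}$.
- For $\theta>0$, the variable $\sup_{s\ge0}(B(s)-\theta s)$ is exponential with mean $1/(2\theta)$.

Fix $i\in Z$. By the first fact, $W_j=|Y_{j,i}|$ can be realized from one Brownian motion on consecutive intervals of lengths $v_j$. Let $b_j$ be its increment over interval $j$. Let $O_j\ge b_j$ be its largest increment from a point of that interval to the right endpoint. Then $W_0=0$ and

$$W_{j+1}\le\max\{W_j-\rho+b_j,\ \rho+O_j\}.$$

Unrolling this recursion and reversing time, as for Lindley's queue [11], gives

$$W_n\le\max_{1\le\ell\le n}\Big[\sup_{s\le t_\ell}B(s)-\rho\ell\Big]+2\rho,\qquad t_\ell=\sum_{j=n-\ell}^{n-1}v_j,\tag{21}$$

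where $B$ is the reversed Brownian motion.

Put $\omega=\mu/\lambda=\rho T=\sqrt{\Gamma/L}$ and $\ell_0=\delta/\mu$. Note that $\ell_0/T\to\infty$.

For $\ell\le\ell_0$, the Lipschitz continuity of $F_\gamma$ and (16) give $t_\ell\le\mu^2p'(\ell+\delta T)$, where $p'=p_n+O(\delta)$ does not depend on $\ell$. The corresponding brackets in (21) are at most

$$\sup_{s\ge0}\Big(B(s)-\frac{\rho s}{\mu^2p'}\Big)+\rho\delta T=\omega(\mathcal E_1+\delta),$$

where $\mathcal E_1$ is exponential with mean $p'/2$.

For $\ell>\ell_0$, we have $t_\ell\le6\mu^2\ell$. Thus $\rho\ell\ge\rho\ell_0/2+\rho s/(12\mu^2)$ whenever $s\le t_\ell$. These brackets are at most $\omega(\mathcal E_2-\ell_0/(2T))$, where $\mathcal E_2$ is exponential with mean 6.

The positive part of $\mathcal E_2-\ell_0/(2T)$ tends to zero in mean square, and $\mathbb E\mathcal E_1^2=p'^2/2$. Hence

$$(\mathbb EW_n^2)^{1/2}\le\omega\big(p'/\sqrt2+\delta+o(1)\big).$$

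Summing over $Z$ gives

$$\mathbb E\|\mathbf Y_{n,Z}\|^2\le\gamma p_n^2/2+O(\delta)+o(1).\tag{22}$$

**Step 5: conclusion.** Choose $\delta$ small. For large $L$, (14), (20) and (22) give

$$\sigma_z^2+\mathbb E\|\mathbf Y_n\|^2\le p_n-\eta/2.$$

Since $p_n\le3$, the event $P_n>p_n$ implies $\|\tilde{\mathbf w}_n\|\ge\mathbb E\|\mathbf Y_n\|+\eta/7$. Also $P_0=1\le p_0$. By (19), the total failure probability is at most

$$2e^{-2cT}+e^{cT}e^{-\eta^2/(294\mu)}.$$

This is at most $e^{-cT}$ for large $L$, because $\mu T\to0$. ∎

## Appendix D: proof of Lemma 2

For $i\in Z$, put $u_i=(\lambda/\mu)w_{n,i}$. Write $\langle\phi(u)\rangle=L^{-1}\sum_{i\in Z}\phi(u_i)$. Then

$$P_n=D_n+\Gamma\langle u^2\rangle,\qquad D_n=\sigma_z^2+\|\tilde{\mathbf w}_{n,S}\|^2.$$

The Gaussian model expresses $\langle|u|\rangle$ through $\langle u^2\rangle$. We use a function whose drift does not contain $\langle|u|\rangle$ to leading order.

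Fix $R>0$. Let $f$ be the even function with $f(0)=0$ and $f''(u)=2\min(|u|,R)$. It equals $|u|^3/3$ on $[-R,R]$, and

$$0\le f(u)\le Ru^2,\qquad |f'(u)|\le\min(u^2,2R|u|).$$

Define

$$V_n=\langle f(u)\rangle+\frac{P_n^2}{4\Gamma}.$$

The following drift estimates hold on $\{n<\nu\}$, where $P_n\le M$.

We have $\Delta u_i=\sqrt h\,e_nx_{n,i}-h\operatorname{sgn}u_i$. Therefore

$$\mathbb E_n\Delta u_i=-\mu u_i-h\operatorname{sgn}u_i,\qquad \mathbb E_n(\Delta u_i)^2\ge hP_n,\qquad \mathbb E_n|\Delta u_i|^3\le Ch^{3/2}.$$

Since $f''$ is 2-Lipschitz, Taylor's formula gives

$$\mathbb E_n\Delta f(u_i)\ge-(h+2R\mu)u_i^2+hP_n\min(|u_i|,R)-Ch^{3/2}.$$

Use $\min(|u|,R)\ge|u|-u^2/R$ and $\langle u^2\rangle\le M/\Gamma$ to obtain

$$\mathbb E_n\Delta\langle f(u)\rangle\ge h\Big[-\langle u^2\rangle+P_n\langle|u|\rangle-\frac{M^2}{\Gamma R}-o(1)\Big].\tag{23}$$

Next,

$$\rho\,\tilde{\mathbf w}_n^\top\operatorname{sgn}\mathbf w_n\le\Gamma h\langle|u|\rangle+\rho\sqrt{kM}=\Gamma h\langle|u|\rangle+o(h).$$

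Equation (5) and the inequality $\Delta(P_n^2)\ge2P_n\Delta P_n$ yield

$$\mathbb E_n\frac{\Delta(P_n^2)}{4\Gamma}\ge h\Big[\frac{P_n^2}2-P_n\langle|u|\rangle-o(1)\Big].\tag{24}$$

The terms in $\langle|u|\rangle$ cancel when (23) and (24) are added:

$$\mathbb E_n\Delta V_n\ge\frac h\Gamma\Big[D_n-P_n+\frac\gamma2P_n^2-\frac{M^2}R-o(1)\Big].\tag{25}$$

We now replace $D_n$ by $N(\mu n)$. The vectors

$$\boldsymbol\zeta_j=(e_j\mathbf x_{j,S}+\tilde{\mathbf w}_{j,S})\mathbf 1_{\{j<\nu\}}$$

are martingale differences with $\mathbb E\|\boldsymbol\zeta_j\|^2\le(k+1)M$. On $\{n<\nu\}$,

$$\|\tilde{\mathbf w}_{n,S}+(1-\mu)^n\mathbf w_S^\star\|\le\lambda\sqrt k+\Big\|\mu\sum_{j<n}(1-\mu)^{n-1-j}\boldsymbol\zeta_j\Big\|.$$

The last norm has mean square at most $\mu(k+1)M=o(1)$. Since $D_n\le M$ on this event,

$$\mathbb E\big[|D_n-N(\mu n)|\mathbf 1_{\{n<\nu\}}\big]=o(1).\tag{26}$$

Finally, $0\le V_n\le CP_n^2$ and $P_\nu^2\le2M^2+2\sum_{n<\nu}(\Delta P_n)^2$. By (11), $\mathbb EV_\nu\le C(1+h^2n_L)$. Sum (25) over $n<\nu$ and use (26):

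$$\frac1{n_L}\mathbb E\sum_{n<\nu}q_{\mu n}(P_n)\le\frac{M^2}R+C\Big(\frac T{n_L}+h\Big)+o(1).$$

Let $L\to\infty$ and then $R\to\infty$. ∎

## Appendix E: proof of Lemma 3

Let $\chi_n^2$ be the squared norm of the component of $\mathbf x_n$ orthogonal to $\tilde{\mathbf w}_n$. If $\tilde{\mathbf w}_n=\mathbf 0$, use any fixed direction instead. Given the past, $\chi_n^2$ is chi-square with $L-1$ degrees of freedom and is independent of $e_n$.

For every real $t$,

$$\|\tilde{\mathbf w}_n+t\mathbf x_n\|^2\ge\|\tilde{\mathbf w}_n\|^2\chi_n^2/\|\mathbf x_n\|^2.$$

Hence $A_n^2\ge\chi_n^2/\|\mathbf x_n\|^2$, and $\mathbb E_nA_n^{-4}\le C$ for $L\ge6$.

The identity $A_n^{-2}=1-X_n+X_n^2A_n^{-2}$, the Cauchy–Schwarz inequality and (9) give $\mathbb E_nA_n^{-2}\le1-\gamma h+o(h)$. For large $L$, therefore,

$$\mathbb E_nA_n^{-1}\le e^{-\gamma h/3}.$$

Put $\Pi_j=A_0\cdots A_{j-1}$. Then $e^{\gamma hj/3}/\Pi_j$ is a nonnegative supermartingale starting at 1. Iterating (10) gives

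$$\sqrt{P_j}\ge\Pi_j(\sqrt P-Q),\qquad Q=\sqrt\Gamma\,h\sum_{i\ge1}\Pi_i^{-1}.$$

We have $\mathbb EQ\le3\sqrt\Gamma/\gamma$. By Markov's inequality, $Q\le\sqrt P/2$ except with probability $C/\sqrt P$.

By the maximal inequality for nonnegative supermartingales, $\Pi_j\ge2e^{\gamma hj/3}/\sqrt P$ for all $j$, except with probability $2/\sqrt P$. When both bounds hold, $\sqrt{P_j}\ge e^{\gamma hj/3}$ for all $j$. ∎

## Appendix F: proof of Theorem 4

(a) and (c). The lower bound on $\tau_M$ follows from Lemma 1.

Put $M'=\max(M,4C_0^2)$. From any state, $A_n^2P_n\ge\mu^2e_n^2\chi_n^2$. Consider the events

$$\chi_n^2\ge L/2,\qquad e_n^2\ge8M'T/\Gamma .$$

Given the past, they are independent. The first has probability at least $1/2$ for large $L$. The second has probability at least $e^{-CT}$, because $e_n$ is centered Gaussian with variance at least $\sigma_z^2$.

On their intersection, (10) gives $P_{n+1}>M'$. Thus $\tau_M$ is dominated by a geometric variable, and $\mathbb E\tau_M\le e^{CT}$ after enlarging $C$.

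By Lemma 3, from any state there is probability at least $e^{-CT}/2$ that

$$P_{n+1+j}\ge e^{2\gamma j/(3T)}\quad\text{for all } j\ge0.$$

For fixed $L$, the conditional probability of divergence is therefore bounded away from zero at all times. Lévy's zero–one law gives almost sure divergence. Taking $n=0$ and enlarging $C$ gives (c).

(b) By (11), $(\mathbb EP_n^2)^{1/2}\le(1+Ch)^n$. Lemma 1 with $\varepsilon/2$ and the Cauchy–Schwarz inequality give, for some $c_1>0$ and all $n\le e^{c_1T}$,

$$\mathbb EP_n\le F_\gamma(\mu n)+\varepsilon/2+\exp(Cn/T-c_1T/2).$$

The last term tends to zero uniformly for $n\le c_1T^2/(4C)$. This proves the first claim.

If $n_L=o(T^2)$, then for $n<n_L$ and large $L$,

$$|\mathbb EP_n-F_\gamma(\mu n)|\le\varepsilon+\mathbb E\big(F_\gamma(\mu n)-P_n\big)_+.$$

The time average of the last term tends to zero by Theorem 3(b) and bounded convergence. Let $\varepsilon\to0$. ∎

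## References

[1] Y. Chen, Y. Gu, and A. O. Hero, "Sparse LMS for system identification," in *Proc. IEEE ICASSP*, 2009, pp. 3125–3128.

[2] K. Shi and P. Shi, "Convergence analysis of sparse LMS algorithms with $l_1$-norm penalty based on white input signal," *Signal Processing*, vol. 90, no. 12, 2010.

[3] G. Su, J. Jin, Y. Gu, and J. Wang, "Performance analysis of $l_0$ norm constraint least mean square algorithm," *IEEE Trans. Signal Process.*, vol. 60, no. 5, pp. 2223–2235, 2012.

[4] S. Zhang and J. Zhang, "Transient analysis of zero attracting NLMS algorithm without Gaussian inputs assumption," *Signal Processing*, vol. 97, pp. 100–109, 2014.

[5] J. Chen, C. Richard, Y. Song, and D. Brie, "Transient performance analysis of zero-attracting LMS," arXiv:1608.07046, 2016.

[6] C. Wang, J. Mattingly, and Y. M. Lu, "Scaling limit: Exact and tractable analysis of online learning algorithms with applications to regularized regression and PCA," arXiv:1712.04332, 2017.

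[7] V. H. Nascimento and A. H. Sayed, "On the learning mechanism of adaptive filters," *IEEE Trans. Signal Process.*, vol. 48, no. 6, pp. 1609–1625, 2000.

[8] B. Hajek, "Mean stochastic comparison of diffusions," *Z. Wahrsch. Verw. Gebiete*, vol. 68, pp. 315–329, 1985.

[9] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[10] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed., Springer, 1991.

[11] D. V. Lindley, "The theory of queues with a single server," *Proc. Cambridge Philos. Soc.*, vol. 48, pp. 277–289, 1952.
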